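\documentclass[reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{hyp}[thm]{HYPOTHESIS}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bV}{\mathbf{V}}
\allowdisplaybreaks

\begin{document}
\title[Drift estimation with a misspecified Hurst index]{Drift estimation at discrete observation with a misspecified Hurst index: the sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how wrong the Hurst index may be in the maximum likelihood estimator of $\mu$ in $X_t=\mu t+\sigma G_t$, when the deterministic observation times $t_1<\dots<t_n$ are arbitrary. The estimator is computed from the covariance of fractional Brownian motion with index $H$, while the covariance of $G$ is dominated by that of fractional Brownian motion with index $\gamma$. If $\gamma\ge 2H-1$, the mean square error is at most $Ct_n^{2\gamma-2}$ for every design. If $\gamma<2H-1$ and $G$ is fractional Brownian motion with index $\gamma$, then for every $\alpha>0$ there are times $t_n\sim n^\alpha$ along which the estimator is almost surely unbounded. We also prove that predicting fractional Brownian motion of index $\gamma$ with the index $H$ loses at most a constant factor, uniformly over finite designs and linear functionals, if and only if $0<2H-\gamma<1$. The main tool is an inequality of Stroock--Varopoulos type for $(-\Delta)^s$ on the line with $1<s<3/2$.

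\smallskip
\noindent{\bf Keywords:} Gaussian process; drift estimator; misspecified covariance; irregular design; fractional Laplacian.
\end{abstract}
\maketitle

\section{Introduction}
Consider the model
\begin{equation}\label{model}
X_t=\mu t+\sigma G_t,\qquad t\ge0,
\end{equation}
where $G$ is a zero-mean process with $G_0=0$, and $\mu\in\R$ and $\sigma>0$ are unknown. With fractional Brownian noise this is the input of the storage model of Norros \cite{No}. We observe $\mathbf X=(X_{t_1},\dots,X_{t_n})'$ at deterministic times $\bt=(t_1,\dots,t_n)'$, where $0<t_1<\dots<t_n$. If $G$ is Gaussian and $(G_{t_j})$ has an invertible covariance matrix $\bV$, the maximum likelihood estimator of the drift is
\begin{equation}\label{mle}
\hat\mu_n=\frac{\bt'\bV^{-1}\mathbf X}{\bt'\bV^{-1}\bt}.
\end{equation}

On a regular grid, this estimator was studied by Hu et al.\ \cite{HNXZ} for fractional Brownian motion and by Kuang and Liu \cite{KL} for sub-fractional Brownian motion. Luo \cite{Luo} allowed irregular times. The result there is strong consistency whenever $t_n\asymp n^\alpha$, $\bV$ is invertible and $\E G_t^2\le ct^\beta$ with $\beta<2$, and the last two conditions are checked for nine families of covariances. In all these results $\bV$ is the true covariance matrix. We ask how far this assumption can be relaxed while the times remain irregular.

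On a regular grid, the efficiency of linear estimators of a mean is a classical subject; see \cite{Ad} and the survey \cite{Gi}. The effect of wrong Hurst indices on such a grid has recently been examined in \cite{AM,AMA}. For general designs, the closest results concern prediction. Stein \cite{St} and Kirchner and Bolin \cite{KB} treat true and working models with equivalent Cameron--Martin norms, which excludes two different Hurst indices. The error bounds in \cite{NWW,TW} allow a working kernel that is too smooth, but they contain a power of the ratio of the largest to the smallest spacing. We find the exact range of indices in which no condition on the spacings is needed.

Let $B^\gamma$ be two-sided fractional Brownian motion with index $\gamma\in(0,1)$ and covariance $R_\gamma(t,u)=\frac12(|t|^{2\gamma}+|u|^{2\gamma}-|t-u|^{2\gamma})$. The \emph{working} index is always $H\in(0,1)$. Our assumption on the true noise is the following.

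\begin{hyp}\label{hyp}
There are $\gamma\in(0,1)$ and $c_0>0$ such that
$\E\big(\sum_j a_jG_{u_j}\big)^2\le c_0\,\E\big(\sum_j a_jB^\gamma_{u_j}\big)^2$
for all finite families $a_j\in\R$, $u_j>0$.
\end{hyp}

All nine covariances of \cite{Luo} satisfy it, with $\gamma$ equal to their index of self-similarity (Lemma \ref{nine}).

Let $E\subset\R$ be a finite set containing $0$, and let $Y$ be a finite linear combination of values of $B^\gamma$. Write $\hat Y_H$ for the linear predictor of $Y$ from $(B^\gamma_e)_{e\in E}$ whose coefficients would be optimal if the index were $H$. Thus $\hat Y_\gamma$ is the conditional expectation.

\begin{thm}\label{T1}
Let $H,\gamma\in(0,1)$. There is a constant $C$ such that
\[
\E(Y-\hat Y_H)^2\le C\,\E(Y-\hat Y_\gamma)^2\qquad\text{for all $E$ and all $Y$}
\]
if and only if $0<2H-\gamma<1$.
\end{thm}

For the drift the range is larger, and it contains its endpoint.

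\begin{thm}\label{T2}
Let $\hat\mu_n$ be given by \eqref{mle} with $\bV=(R_H(t_i,t_j))$.
\begin{enumerate}
\item Suppose that Hypothesis \ref{hyp} holds with $\gamma\ge2H-1$. Then, for every $n$ and all times,
\begin{equation}\label{main}
\E(\hat\mu_n-\mu)^2\le C(H,\gamma)\,c_0\,\sigma^2\,t_n^{2\gamma-2}.
\end{equation}
If $G$ is Gaussian and $t_n^{2-2\gamma}/\log n\to\infty$, then $\hat\mu_n\to\mu$ almost surely. If $G=B^\gamma$, the variance of $\hat\mu_n$ is at most $C(H,\gamma)$ times that of the correctly specified maximum likelihood estimator.
\item Suppose that $G=B^\gamma$ with $\gamma<2H-1$. For every $\alpha>0$ there is a deterministic increasing sequence $t_n\sim n^\alpha$ such that $|\hat\mu_{2k}|\to\infty$ almost surely as $k\to\infty$.
\item Let $\bV$ be formed instead from one of the kernels
\[
R^{e}_H(t,u)=t^{2H}+u^{2H}-\tfrac12\big[(t+u)^{2H}+|t-u|^{2H}\big],\qquad
R^{o}_H(t,u)=(t+u)^{2H}-|t-u|^{2H},
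\]
the first of which is the sub-fractional covariance. Then (1) holds for $\gamma>2H-1$, and (2) holds unchanged.
\end{enumerate}
\end{thm}

\begin{remark}\rm
(a) A working index $H\le1/2$ is safe for every $\gamma$. If the noise is Brownian motion and $\bV=(R_H(t_i,t_j))$, then \eqref{main} holds for all designs exactly when $H\le3/4$.

(b) In part (2), both the true and the working covariance satisfy the hypotheses of \cite{Luo}, and so do the times. Hence no choice of $\alpha$ makes the consistency theorem of \cite{Luo} valid for a misspecified covariance.

(c) We do not treat the other six families of \cite{Luo} as working covariances, the endpoint in part (3), or the estimation of $\sigma$.
\end{remark}

\begin{remark}\rm
Theorem \ref{T1} is a knot-independent bound for a projection onto fractional splines, in the spirit of Shadrin's theorem for polynomial splines \cite{Sh}. For $H\le1/2$ we use the truncation argument behind the Stroock--Varopoulos inequality \cite{Va}. For $H>1/2$ the energy has order $s=H+1/2>1$, and it no longer has the Markov property \cite{MN}. Lemma \ref{chain} replaces that argument; we have not seen it elsewhere. Its proof uses interactions between level sets similar to those in Nguyen's functional \cite{Ng}. The endpoint is handled by a square function of the kind introduced by Dorronsoro \cite{Do}.
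\end{remark}

Section 2 collects the tools. Theorem \ref{T1} is proved in Section 3 and Theorem \ref{T2} in Section 4. Constants $c,C>0$ depend only on the indices and on fixed cutoff functions, unless we say otherwise.

\section{Preliminary}
\subsection{Zero-Mean Gaussian Processes}
The kernels $R^o_\gamma$ and $R^e_\gamma$ are the covariances of $B^\gamma_t-B^\gamma_{-t}$ and $(B^\gamma_t+B^\gamma_{-t})/\sqrt2$. For positive times, $R_\gamma=\frac14R^o_\gamma+\frac12R^e_\gamma$. For $K\in(0,1)\cup(1,2)$ and $\gamma=hK<1$, put
\[
T(t,u)=\big|(t^{2h}+u^{2h})^K-t^{2\gamma}-u^{2\gamma}\big|.
\]
Up to positive factors, the nine covariances of \cite{Luo} are:
\begin{itemize}
\item $T$, $R_\gamma$, $R_\gamma^o$ and $R_\gamma^e$;
\item $(t+u)^{2\gamma}-\max(t,u)^{2\gamma}$ and $\max(t,u)^{2\gamma}-|t-u|^{2\gamma}$, with $\gamma<1/2$ (see \cite{Ta});
\item $R_\gamma-\frac K2R^o_\gamma$, with $\gamma<1/2$ and $K\in(0,1)$;
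\item $2R_\gamma\pm T$ and $R^e_\gamma\pm T$, where the sign is that of $K-1$.
\end{itemize}

\begin{lem}\label{nine}
On $(0,\infty)$, the quadratic forms of $R_\gamma$, $R^o_\gamma$ and $R^e_\gamma$ are strictly positive definite, and their ratios are bounded above and below by positive constants. Each of the nine covariances satisfies Hypothesis \ref{hyp}.
\end{lem}
\begin{proof}
Up to positive factors, the quadratic forms of $R^o_\gamma$, $R^e_\gamma$ and $T$ are
\[
\int_0^\infty\Big(\sum_ja_j\phi(u_j\xi)\Big)^2\xi^{-1-2\gamma}\dd\xi,
\qquad \phi(x)=\sin x,\quad 1-\cos x,\quad 1-e^{-x^{2h}},
\]
respectively; see \cite{LN} for $T$. Put $z=-\gamma+iy$. By the Mellin--Plancherel theorem, they are positive multiples of $\int_\R|\sum_ja_ju_j^{-z}|^2|M(z)|^2\dd y$, where
\[
M(z)=\Gamma(z)\sin(\pi z/2),\qquad \Gamma(z)\cos(\pi z/2),\qquad \Gamma(z/(2h)).
\]
The first two functions do not vanish on this line. By Stirling's formula their squared moduli are comparable to $(1+|y|)^{-1-2\gamma}$, while the third decays exponentially. This proves the first assertion and the domination of $T$. The two covariances containing a maximum add up to $R^o_\gamma$. The remaining ones are linear combinations of dominated kernels.
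\end{proof}

\subsection{Gaussian Space}
We use $\hat\varphi(\xi)=\int e^{-ix\xi}\varphi(x)\dd x$. Let $L_\gamma$ be the real Hilbert space of functions with $f(-\xi)=\overline{f(\xi)}$ and
\[
\|f\|_\gamma^2=\int_\R|f(\xi)|^2|\xi|^{-1-2\gamma}\dd\xi<\infty .
\]
Let $\cM$ be the space of finitely supported real measures of total mass zero, and let $\cM_E$ consist of those supported in $E$. For $\nu\in\cM$ and $\varphi\in C_c^\infty$,
\begin{equation}\label{dual}
\E\Big(\int B^\gamma\dd\nu\Big)^2=c_\gamma\|\hat\nu\|_\gamma^2,\qquad
\Big|\int\varphi\dd\nu\Big|\le\|\hat\nu\|_\gamma\Big(\int|\hat\varphi|^2|\xi|^{1+2\gamma}\dd\xi\Big)^{1/2},
\end{equation}
with a constant $c_\gamma>0$. Let $P_E$ be the orthogonal projection of $L_H$ onto $\{\hat\nu:\nu\in\cM_E\}$. If $Y=\int B^\gamma\dd\nu$ with $\nu\in\cM$, then $\hat Y_H=\int B^\gamma\dd a$, where $\hat a=P_E\hat\nu$.

Throughout, we put
\[
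s=H+\tfrac12,\qquad \tau=\min(H,1-H),\qquad \kappa=\max(s-1,0),\qquad \Lambda=(-\Delta)^s,
\]
and $E_r=\{x:\operatorname{dist}(x,E)<r\}$. Let $W^\rho$ be the $L^2$ Sobolev space of order $\rho$ on $\R$, and let $\cE(w,\psi)=\langle\Lambda w,\psi\rangle$ on $W^s$. For an interval $I$, define
\[
e_I(w)=\iint_{I^2}\frac{|w(x)-w(y)|^2}{|x-y|^{1+2s}}\dd x\dd y,\qquad \int_I|w'|^2\dd x,\qquad
\iint_{I^2}\frac{|w'(x)-w'(y)|^2}{|x-y|^{2s-1}}\dd x\dd y,
\]
according as $s<1$, $s=1$ or $s>1$. This quantity is superadditive in $I$, and $e_\R(w)=c\,\cE(w,w)$.

We use the following standard facts \cite{RS}. On a bounded interval, $\|w\|_{L^2(I)}^2+e_I(w)$ is equivalent to the squared $W^s(I)$ norm, and $W^s(I)$ embeds in $C^H(\bar I)$. If $\Psi$ is smooth and $\Psi(0)=0$, then $\Psi(w)\in W^s$ for real $w\in W^s$. If $s>1$ and $w\in W^s$, then $w'\in L^{2s}$. Poincar\'e's inequality and scaling give
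\begin{align}
|w(x)|^2&\le C\operatorname{dist}(x,\partial I)^{2H}e_I(w)&&\text{if $x\in I$ and $w=0$ on $\partial I$},\label{P1}\\
(\operatorname{osc}_Iw)^2&\le C|I|^{2H}e_I(w)&&\text{if $s\le1$}.\label{P2}
\end{align}
For $\varphi\in C_c^\infty$ we have $\int\Lambda\varphi=0$ and $|\Lambda\varphi(x)|\le C_\varphi(1+|x|)^{-1-2s}$. Off the support of $\varphi$, the function $\Lambda\varphi$ is a constant multiple of $\varphi*|\cdot|^{-1-2s}$.

The potential of $f\in L_H$ is
\[
Uf(x)=\frac1{2\pi}\int(e^{ix\xi}-1)f(\xi)|\xi|^{-2s}\dd\xi .
\]
By the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{equation}\label{pot}
|Uf(x)-Uf(y)|\le C\|f\|_H|x-y|^H,\qquad e_\R(Uf)=c\|f\|_H^2,\qquad
\int Uf\dd\nu=\frac{\langle f,\hat\nu\rangle_H}{2\pi}
\end{equation}
for $\nu\in\cM$. By Fubini's theorem, $\Lambda Uf$ is the inverse Fourier transform of $f$, in the sense of distributions.

For a function $k$ write $k_r=r^{-1}k(\cdot/r)$.

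\begin{lem}\label{hardy}
Let $E$ be finite and nonempty, and let $r>0$.
\begin{enumerate}
\item If $f\in L_H$ and $P_Ef=0$, then $Uf$ is constant on $E$. The function $v$ obtained by subtracting this constant satisfies $\|v\|_{L^2(E_r)}\le Cr^s\|f\|_H$.
\item If $|k(x)|\le(1+|x|)^{-1-2s}$, then for every $v\in L^2_{\rm loc}$,
\[
\big\||k_r|*|v|\big\|_{L^2(E_r)}\le C\sum_{j\ge0}2^{-2sj}\|v\|_{L^2(E_{2^{j+1}r})}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
(1) Constancy follows from \eqref{pot}. Each component $I$ of $\R\setminus E$ meets $E_r$ in a set of length at most $2r$. If $I$ is bounded, \eqref{P1} gives $\int_{I\cap E_r}v^2\le Cr^{2s}e_I(v)$. On the two unbounded components use the H\"older bound in \eqref{pot}. Now sum over $I$.

(2) Use $|k_r|\le C\sum_j2^{-2sj}(2^jr)^{-1}\mathbf 1_{[-2^jr,2^jr]}$ and Young's inequality.
\end{proof}

Fix an even function $\eta\in C_c^\infty(-\frac12,\frac12)$ with $\eta\ge0$ and $\int\eta=1$. Put $A_k=\{2^k\le|\xi|<2^{k+1}\}$. Since $\hat\eta\ge\frac12$ on $[-2,2]$, every finite measure $a$ satisfies
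\begin{equation}\label{block}
\int_{A_k}|\hat a|^2\dd\xi\le8\pi\|\eta_{2^{-k}}*a\|_{L^2}^2 .
\end{equation}

\section{Proof of Theorem \ref{T1}}
We begin with the inequality that replaces the Markov property. Let $1<s<3/2$ and put
\[
\Phi(p,\bar p)=|p|^{2s}-|\bar p|^{2s}-2s|\bar p|^{2s-2}\bar p\,(p-\bar p).
\]
Since $2s>2$, homogeneity and strict convexity give
\begin{equation}\label{breg}
\Phi(p,\bar p)\ge c\big(|p-\bar p|^{2s}+|\bar p|^{2s-2}|p-\bar p|^2\big).
\end{equation}
Let $w\in W^s$ be real and let $\lambda<\lambda'$. For a component $J$ of $\{\lambda<w<\lambda'\}$, let $p_J$ be the mean of $w'$ on $J$, with $p_J=0$ if $J$ is unbounded. Define $\Phi_{\lambda,\lambda'}(x)=\Phi(w'(x),p_J)$ for $x\in J$, and $\Phi_{\lambda,\lambda'}=0$ outside these components.

\begin{lem}\label{chain}
Let $1<s<3/2$. Let $\Psi$ be smooth with $\Psi(0)=0$, and suppose that $\rho=\Psi'$ is nonnegative and that $\rho,\rho',\rho''$ are bounded. Then every real $w\in W^s$ satisfies
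\begin{align*}
\cE(w,\Psi(w))\ge{}&\frac1{2s-1}\int|w'|^{2s}\,\big((-\Delta)^{s-1}\rho\big)(w)\dd x\\
&+C_\kappa\iint_{\lambda<\lambda'}\frac{\rho(\lambda)+\rho(\lambda')}{(\lambda'-\lambda)^{2s}}
\int\Phi_{\lambda,\lambda'}(x)\dd x\dd\lambda\dd\lambda',
\end{align*}
where $C_\kappa^{-1}=\int_\R(1-\cos h)|h|^{-1-2\kappa}\dd h$.
\end{lem}
\begin{proof}
Put $\psi=\Psi(w)$ and $k^\delta(h)=|h|^{-1-2s}\mathbf 1_{\{|h|>\delta\}}$. Define
\[
\cE_\delta=\int h^2k^\delta(h)\dd h\int w'\psi'\dd x-\iint\big(w(x)-w(y)\big)\big(\psi(x)-\psi(y)\big)k^\delta(x-y)\dd x\dd y .
\]
This is a bilinear form in $(w,\psi)$ with Fourier multiplier $\int(\xi^2h^2-2+2\cos\xi h)k^\delta(h)\dd h$. The integrand is nonnegative. Two integrations by parts show that the multiplier increases to $|\xi|^{2s}/(s(2s-1)C_\kappa)$ as $\delta\downarrow0$. Hence
\begin{equation}\label{lim}
s(2s-1)C_\kappa\,\cE_\delta\longrightarrow\cE(w,\psi).
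\end{equation}

The function $\cK_\delta(\ell)=\int_\ell^\infty(h-\ell)k^\delta(h)\dd h$ is nonnegative, decreasing and convex. Moreover,
\begin{equation}\label{K}
\int_0^\infty\cK_\delta(\ell)\dd\ell=\frac14\int_\R h^2k^\delta(h)\dd h,\qquad
\cK_\delta(\ell)\uparrow\frac{\ell^{1-2s}}{2s(2s-1)} .
\end{equation}

Fix $\lambda<\lambda'$ and put $D=\lambda'-\lambda$. Call a component $J$ a \emph{crossing} if it is bounded and $w$ equals $\lambda$ at one end and $\lambda'$ at the other. Let $S_{\lambda,\lambda'}$ be the set of pairs $y<x$ for which one of $w(x),w(y)$ is at most $\lambda$ and the other is at least $\lambda'$. There is a crossing between the two points of any such pair. Therefore
\begin{equation}\label{cross}
\iint_{S_{\lambda,\lambda'}}k^\delta(x-y)\dd x\dd y\le\sum_{J\text{ crossing}}\cK_\delta(|J|).
\end{equation}
Put $Q_\delta(x,D)=D^{-1}|w'(x)|\,\cK_\delta(D/|w'(x)|)$, with value $0$ where $w'(x)=0$, and put
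\[
d_\delta(J)=\int_JQ_\delta(x,D)\dd x-\mathbf 1_{\{J\text{ crossing}\}}\cK_\delta(|J|).
\]
We claim that $d_\delta(J)\ge0$. Only crossings need a proof. On a crossing, $L=\int_J|w'|\ge D$. Under the probability measure $|w'|\dd x/L$ on $J$, the mean of $D/|w'|$ is at most $|J|$. Jensen's inequality and monotonicity give $\cK_\delta(|J|)\le(D/L)\int_JQ_\delta\dd x$, as claimed.

For $l<l'$ we have
\[
(l'-l)\big(\Psi(l')-\Psi(l)\big)=\iint_{l<\lambda<\lambda'<l'}\big(\rho(\lambda)+\rho(\lambda')\big)\dd\lambda\dd\lambda' .
\]
Since $\rho\ge0$, this identity and \eqref{cross} bound the double integral in $\cE_\delta$ from above by
\[
2\iint_{\lambda<\lambda'}\big(\rho(\lambda)+\rho(\lambda')\big)
\Big[\int_{\{\lambda<w<\lambda'\}}Q_\delta(x,D)\dd x-\sum_Jd_\delta(J)\Big]\dd\lambda\dd\lambda' .
\]
By Tonelli's theorem, the part containing $Q_\delta$ equals
\[
2\int_\R\int_0^\infty Q_\delta(x,D)\int_{-D}^D\rho(w(x)+y)\dd y\dd D\dd x .
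\]
It is finite by \eqref{K}. If $\rho(w(x)+y)$ is replaced by $\rho(w(x))$, then by \eqref{K} this expression becomes exactly the first term of $\cE_\delta$. Consequently
\begin{align*}
\cE_\delta\ge{}&2\int_\R\int_0^\infty Q_\delta(x,D)\int_{-D}^D\big(\rho(w(x))-\rho(w(x)+y)\big)\dd y\dd D\dd x\\
&+2\iint_{\lambda<\lambda'}\big(\rho(\lambda)+\rho(\lambda')\big)\sum_Jd_\delta(J)\dd\lambda\dd\lambda' .
\end{align*}

Now let $\delta\downarrow0$. Then $2s(2s-1)Q_\delta\uparrow|w'|^{2s}D^{-2s}$. The integral in $y$ is $O(\min(D^3,D))$ and $w'\in L^{2s}$, so dominated convergence applies to the first term. Its limit is evaluated by
\[
\int_0^\infty D^{-2s}\int_{-D}^D\big(\rho(l)-\rho(l+y)\big)\dd y\dd D
=\frac{(-\Delta)^{\kappa}\rho\,(l)}{(2s-1)C_\kappa}.
\]
On a crossing $|p_J|=D/|J|$, and on every other component $p_J=0$. Hence
\[
2s(2s-1)\,d_\delta(J)\longrightarrow D^{-2s}\int_J\Phi(w',p_J)\dd x .
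\]
Apply Fatou's lemma to the second term and use \eqref{lim}.
\end{proof}

We return to general $H\in(0,1)$. Call a real measure $b$ on a finite set $E$ \emph{admissible} if there is a real $w\in W^s$, supported in an interval of length $2$, such that
\[
w=0\text{ on }E,\qquad \|w\|_{W^s}\le1,\qquad \|\cR\|_{W^{-\kappa}}\le1,\quad\text{where }\cR=\Lambda w+b .
\]
In this case
\begin{equation}\label{test}
\cE(w,\psi)=\langle\cR,\psi\rangle\le\|\psi\|_{W^\kappa}\qquad\text{for real $\psi\in W^s$ vanishing on $E$}.
\end{equation}
The measure $b$ does not appear in \eqref{test}. Moreover, $\psi=\Psi(w)$ vanishes on $E$ whenever $\Psi(0)=0$, whatever the geometry of $E$.

\begin{lem}\label{local}
If $b$ is admissible, then $\|\eta_r*b\|_{L^2}\le Cr^{\tau-s}$ for $0<r\le1$.
\end{lem}
\begin{proof}
Take finitely many closed intervals of any common length $r>0$, with disjoint interiors, each containing a zero of $w$. Let $N(M)$ be the number of them on which $\sup|w|>M$. We first show that
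\begin{equation}\label{count}
N(M)\le Cr^{2H}M^{-q},\qquad q=\max(1,2H).
\end{equation}

\emph{The case $H\le1/2$.} Let $\psi$ be $w/M$ truncated to $[-1,1]$. Truncation is increasing and $1$-Lipschitz, so \eqref{test} gives
\[
\cE(\psi,\psi)\le M^{-1}\cE(w,\psi)\le C/M.
\]
By \eqref{P2}, each counted interval $I$ has $e_I(\psi)\ge cr^{-2H}$. This proves \eqref{count}.

\emph{The case $H>1/2$.} Fix $\theta\in C_c^\infty$ with $\theta\ge\mathbf 1_{[-1,1]}$, and put $\theta_M=M^{-1}\theta(\cdot/M)$. As $0<2\kappa<1$, the Riesz potential $\rho_M=c\,|\cdot|^{2\kappa-1}*\theta_M$ solves $(-\Delta)^\kappa\rho_M=\theta_M$. It is positive and smooth, and it is bounded together with its derivatives. Put $\Psi_M(\lambda)=\int_0^\lambda\rho_M$. Then, uniformly in $M$,
\[
|\Psi_M(\lambda)-\Psi_M(\lambda')|\le C|\lambda-\lambda'|^{2\kappa}.
\]
Thus $\Psi_M(w)$ is bounded in $C^{2\kappa H}$ and supported in an interval of length $2$. Since $2\kappa H>\kappa$, it is bounded in $W^\kappa$. By \eqref{test},
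\begin{equation}\label{flux}
\cE(w,\Psi_M(w))\le C\qquad\text{for all }M>0.
\end{equation}
Lemma \ref{chain} now gives $\int_{\{|w|\le M\}}|w'|^{2s}\le CM$. In each counted interval, $|w|$ passes from $0$ to $M$. By H\"older's inequality that interval contributes at least $M^{2s}r^{1-2s}$. As $2s-1=2H$, this proves \eqref{count}.

In both cases $2H/q=H+\tau$ and $q<2$. Since $N$ is an integer, \eqref{count} forces $N(M)=0$ for $M>Cr^{H+\tau}$. Hence
\begin{equation}\label{sup}
\sum_I\sup_I|w|^2=\int_0^\infty2MN(M)\dd M\le Cr^{2(H+\tau)}.
\end{equation}
Cover $E_r$ by the concentric triples of those intervals $[jr,(j+1)r]$ that meet $E$. These triples form three families with disjoint interiors. So \eqref{sup} gives $\|w\|_{L^2(E_r)}\le Cr^{s+\tau}$ for all $r>0$.

Finally, $\eta_r*b$ is supported in $E_r$, and
\begin{equation}\label{split}
\eta_r*b=\eta_r*\cR-r^{-2s}(\Lambda\eta)_r*w .
\end{equation}
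For $r\le1$ the first term has $L^2$ norm at most $Cr^{-\kappa}\le Cr^{\tau-s}$. By Lemma \ref{hardy}(2), the norm of the second term on $E_r$ is at most
\[
Cr^{-2s}\sum_{j\ge0}2^{-2sj}(2^jr)^{s+\tau}\le Cr^{\tau-s}.\qedhere
\]
\end{proof}

The next lemma splits a projected measure into admissible pieces.

\begin{lem}\label{loc}
Let $F\in L^2(\R)$ be real with $\hat F\in L_H$, and let $\hat a=P_E\hat F$. Then $a=\sum_{m\in\mathbb Z}\epsilon_mb_m$, where $b_m$ is admissible and supported in $(m-1,m+1)$, and
\[
\sum_m\epsilon_m^2\le C\big(\|F\|_{L^2}^2+\|\hat F\|_H^2\big).
\]
\end{lem}
\begin{proof}
Apply Lemma \ref{hardy}(1) to $\hat F-\hat a$. We obtain a function $v$ vanishing on $E$, with
\begin{equation}\label{v}
\Lambda v=F-a,\qquad e_\R(v)\le C\|\hat F\|_H^2,\qquad \|v\|_{L^2(E_r)}\le Cr^s\|\hat F\|_H .
\end{equation}
Choose $\chi\in C_c^\infty(-1,1)$ whose integer translates $\chi^m$ sum to one. Choose $\tilde\chi\in C_c^\infty(-3,3)$ equal to one on $[-2,2]$. Only integers $m\in E_1$ can have $\chi^ma\ne0$. For such $m$, put $v_1=\tilde\chi(\cdot-m)v$ and $v_2=v-v_1$. Then $\chi^mv$ vanishes on $E$, and
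\[
\Lambda(\chi^mv)+\chi^ma=\chi^mF-\chi^m\Lambda v_2+[\Lambda,\chi^m]v_1 .
\]

Put $k(x)=(1+|x|)^{-1-2s}$ and $T_m=(k*|v|)(m)$. The supports of $\chi^m$ and $v_2$ are separated, so $\|\chi^m\Lambda v_2\|_{L^2}\le CT_m$. The Fourier transform of the commutator term is
\[
\frac1{2\pi}\int\widehat{\chi^m}(\xi-\zeta)\big(|\xi|^{2s}-|\zeta|^{2s}\big)\hat v_1(\zeta)\dd\zeta .
\]
Here $\big||\xi|^{2s}-|\zeta|^{2s}\big|\le C(1+|\xi-\zeta|)^{2s}(1+|\zeta|)^{2s-1}$, and $\hat\chi$ decays rapidly. Peetre's and Young's inequalities give $\|[\Lambda,\chi^m]v_1\|_{W^{1-s}}\le C\|v_1\|_{W^s}$. Since $1-s\ge-\kappa$, we conclude that $\chi^ma=\epsilon_mb_m$ with $b_m$ admissible and
\[
\epsilon_m^2=C\big(\|F\|_{L^2(I_m)}^2+\|v\|_{L^2(I_m)}^2+e_{I_m}(v)+T_m^2\big),\qquad I_m=(m-3,m+3).
\]

The intervals $I_m$ lie in $E_4$ and have bounded overlap. So \eqref{v} bounds the sum of the first three terms. Also $T_m\le C(k*|v|)(x)$ for $|x-m|\le1/2$. Lemma \ref{hardy}(2) with $r=2$ and \eqref{v} therefore give
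\[
\Big(\sum_{m\in E_1\cap\mathbb Z}T_m^2\Big)^{1/2}\le C\sum_{j\ge0}2^{-sj}\|\hat F\|_H\le C\|\hat F\|_H.\qedhere
\]
\end{proof}

For $r\le1$ the supports of the functions $\eta_r*b_m$ have bounded overlap. Thus
\begin{equation}\label{overlap}
\|\eta_r*a\|_{L^2}^2\le C\sum_m\epsilon_m^2\|\eta_r*b_m\|_{L^2}^2 .
\end{equation}
Together with \eqref{block} and Lemma \ref{local}, this gives, in the setting of Lemma \ref{loc},
\begin{equation}\label{decay}
\int_{A_k}|\hat a|^2\dd\xi\le C\,2^{2k(s-\tau)}\big(\|F\|_{L^2}^2+\|\hat F\|_H^2\big),\qquad k\ge0.
\end{equation}

\medskip\noindent{\bf Proof of Theorem \ref{T1}, sufficiency.}
For $\gamma\in(0,1)$, the condition $0<2H-\gamma<1$ is equivalent to $|\gamma-H|<\tau$. Let $\Pi_k$ be multiplication by $\mathbf 1_{A_k}$. We claim that, uniformly in $E$,
\begin{equation}\label{diag}
\|\Pi_kP_E\Pi_j\|_{L_H\to L_H}\le C\,2^{-\tau|k-j|},\qquad j,k\in\mathbb Z .
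\end{equation}
For $j=0\le k$ this follows from \eqref{decay}. Dilating $E$ gives the case $j\le k$, and taking adjoints gives the rest.

Now $\|\Pi_kf\|_\gamma$ is comparable to $2^{k(H-\gamma)}\|\Pi_kf\|_H$. For $f\in L_H\cap L_\gamma$, \eqref{diag} yields
\[
\|\Pi_kP_Ef\|_\gamma\le C\sum_j2^{-(\tau-|\gamma-H|)|k-j|}\|\Pi_jf\|_\gamma .
\]
By Young's inequality on $\mathbb Z$,
\begin{equation}\label{proj}
\|P_Ef\|_\gamma\le C\|f\|_\gamma,\qquad f\in L_H\cap L_\gamma .
\end{equation}
For $\nu\in\cM$ and any $\nu'\in\cM_E$, we have $\hat\nu-P_E\hat\nu=(I-P_E)(\hat\nu-\hat\nu')$. Apply \eqref{proj}, minimize over $\nu'$ and use \eqref{dual}. \qed

\medskip\noindent{\bf Proof of Theorem \ref{T1}, necessity.}
Take $E=\{0,1\}$ and $f_1(\xi)=e^{-i\xi}-1$. The asserted inequality implies $\|P_E\hat\nu\|_\gamma\le C\|\hat\nu\|_\gamma$, and hence
\begin{equation}\label{nec}
|\langle f,f_1\rangle_H|\le C\|f\|_\gamma
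\end{equation}
for $f=\hat\nu$, $\nu\in\cM$.

These functions are dense in $L_H\cap L_\gamma$. Indeed, let $\varpi=|\xi|^{-1-2H}+|\xi|^{-1-2\gamma}$, and suppose that $\int(e^{ix\xi}-1)f\varpi\dd\xi=0$ for all $x$. Integrating against functions whose Fourier transforms lie in $C_c^\infty(\R\setminus\{0\})$ gives $f=0$.

So \eqref{nec} holds for $f=f_1|\xi|^{2\gamma-2H}\mathbf 1_{\{1/L<|\xi|<L\}}$. Letting $L\to\infty$, we obtain
\[
\int\sin^2(\xi/2)\,|\xi|^{-1-2(2H-\gamma)}\dd\xi<\infty .
\]
This requires $0<2H-\gamma<1$. \qed

\section{Proof of Theorem \ref{T2}}
At $\gamma=2H-1$, estimate \eqref{decay} bounds each dyadic part of the variance but not their sum. The second term of Lemma \ref{chain} supplies the sum.

\begin{lem}\label{end}
If $H>1/2$ and $b$ is admissible, then $\sum_{k\ge0}2^{-k(4H-1)}\|\eta_{2^{-k}}*b\|_{L^2}^2\le C$.
\end{lem}
\begin{proof}
Combine \eqref{flux} with Lemma \ref{chain}, and discard the first term there, which is nonnegative. As $M\downarrow0$, we have $\rho_M(\lambda')\to c|\lambda'|^{2\kappa-1}$ for $\lambda'\ne0$. Apply Fatou's lemma on the disjoint boxes
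\[
D_i=(-2^{i+1},-2^i)\times(2^i,2^{i+1}),\qquad i\in\mathbb Z.
\]
Since $2\kappa-1-2s=-3$, we obtain
\begin{equation}\label{gi}
\sum_i\int g_i\dd x\le C,\qquad g_i(x)=2^{-3i}\iint_{D_i}\Phi_{\lambda,\lambda'}(x)\dd\lambda\dd\lambda' .
\end{equation}

For $I=[x-r,x+r]$ put
\[
\omega(x,r)=\inf_{p\in\R}\frac1{2r}\int_I|w'-p|,\qquad
\Omega(r)^2=\frac1r\int_{E_r}\omega(x,r)^2\dd x .
\]
Let $x\in E_r$, so that $I$ contains a zero of $w$. If $w$ vanishes on $I$, then $\omega(x,r)=0$. Otherwise choose $i$ with $2^{i-1}\le\sup_I|w|<2^i$. By \eqref{sup}, $2^i\le Cr$.

For $(\lambda,\lambda')\in D_i$, the interval $I$ lies in a single component $J$. Let $d$ be the mean of $|w'-p_J|$ on $I$. Then $d\ge\omega(x,r)$, and $d+|p_J|\ge(2r)^{-1}\int_I|w'|\ge2^i/(4r)$. By \eqref{breg} and Jensen's inequality,
\[
\int_I\Phi_{\lambda,\lambda'}\ge cr\,d^2(d+|p_J|)^{2s-2}\ge cr\,\omega(x,r)^2(2^i/r)^{2s-2}.
\]
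Integration over $D_i$ gives $\omega(x,r)^2\le C(2^i/r)^{3-2s}\int_Ig_i$. Sum over the possible values of $i$ and integrate over $x\in E_r$ to get
\[
\Omega(r)^2\le C\sum_{i:\,2^i\le Cr}(2^i/r)^{3-2s}\int g_i\dd x .
\]
Since $s<3/2$, it follows from \eqref{gi} that
\begin{equation}\label{sq}
\sum_{k\in\mathbb Z}\Omega(2^k)^2\le C .
\end{equation}

The even kernel $\Lambda\eta$ has integral zero and a finite first absolute moment, so it annihilates affine functions. Let $p$ be the mean of $w'$ on $[x-r,x+r]$. Comparing means on successive doubled intervals gives
\[
|w(y)-w(x)-p(y-x)|\le C2^jr\sum_{i=0}^j\omega(x,2^ir),\qquad |y-x|\le2^jr .
\]
By the decay of $\Lambda\eta$,
\[
\big|r^{-2s}(\Lambda\eta)_r*w(x)\big|\le Cr^{-2H}\sum_{i\ge0}2^{-2Hi}\omega(x,2^ir).
\]
Insert this in \eqref{split} and take the norm in $L^2(E_r)$. For $r\le1$, the result is
\[
r^{2H-1/2}\|\eta_r*b\|_{L^2}\le Cr^H+C\sum_{i\ge0}2^{(1/2-2H)i}\,\Omega(2^ir).
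\]
By \eqref{sq} and Young's inequality, the right side is square summable over $r=2^{-k}$, $k\ge0$.
\end{proof}

\medskip\noindent{\bf Proof of Theorem \ref{T2}.1.}
The error $\hat\mu_n-\mu$ is linear in $G$. By Hypothesis \ref{hyp}, it suffices to prove \eqref{main} for $G=B^\gamma$. By self-similarity we may then assume $t_n=1$.

Fix an even $\chi_0\in C_c^\infty$ equal to one on $[-1,1]$. Put $g(x)=x\chi_0(x)$, $F=\Lambda g$, $E=\{0,t_1,\dots,t_n\}$ and $\hat a=P_E\hat F$. Then $\|F\|_{L^2}+\|\hat F\|_H\le C$ and $U\hat F=g$. By \eqref{pot}, $U\hat a=g$ on $E$. Writing $a=\sum_ja_j(\delta_{t_j}-\delta_0)$, these equations read
\[
(a_1,\dots,a_n)'=2\pi c_H\bV^{-1}\bt .
\]
Hence
\begin{equation}\label{var}
\E(\hat\mu_n-\mu)^2=\frac{\sigma^2c_\gamma\|\hat a\|_\gamma^2}{(2\pi c_H\,\bt'\bV^{-1}\bt)^2}.
\end{equation}
The Cauchy--Schwarz inequality gives $\bt'\bV^{-1}\bt\ge t_n^2/\bV_{nn}=1$. Also $2\pi c_H\,\bt'\bV^{-1}\bt=\int g\dd a\le C$, by \eqref{dual} and $\|\hat a\|_H\le C$. For general $t_n$ we have therefore
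\begin{equation}\label{info}
t_n^{2-2H}\le\bt'\bV^{-1}\bt\le Ct_n^{2-2H}.
\end{equation}

It remains to bound $\|\hat a\|_\gamma$. For $|\xi|\le1$, apply \eqref{dual} with index $H$ to $\varphi(x)=(e^{-ix\xi}-1)\chi_0(x)$. This gives $|\hat a(\xi)|\le C|\xi|$. As $\gamma<1$, these frequencies contribute at most $C$.

If $H\le1/2$, then $s-\tau=1/2$, and \eqref{decay} gives
\[
\int_{|\xi|\ge1}|\hat a|^2|\xi|^{-1-2\gamma}\dd\xi\le C\sum_{k\ge0}2^{-2\gamma k}\le C .
\]
If $H>1/2$, then $1+2\gamma\ge4H-1$. By \eqref{block}, \eqref{overlap} and Lemmas \ref{loc} and \ref{end},
\[
\int_{|\xi|\ge1}|\hat a|^2|\xi|^{-1-2\gamma}\dd\xi
\le C\sum_m\epsilon_m^2\sum_{k\ge0}2^{-k(4H-1)}\|\eta_{2^{-k}}*b_m\|_{L^2}^2\le C .
\]
This proves \eqref{main}.

If $G$ is Gaussian, \eqref{main} gives
\[
\mathbb P(|\hat\mu_n-\mu|>\epsilon)\le2\exp\big(-c\,\epsilon^2t_n^{2-2\gamma}/(c_0\sigma^2)\big).
\]
Under the stated growth condition these probabilities are summable, and the Borel--Cantelli lemma applies. Finally, for $G=B^\gamma$, \eqref{info} with $\gamma$ in place of $H$ shows that the correctly specified estimator has variance at least $c\sigma^2t_n^{2\gamma-2}$. \qed

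\medskip\noindent{\bf Proof of Theorem \ref{T2}.2.}
Here $H>1/2$. Let $R$ be any of $R_H$, $R_H^e$, $R_H^o$. Each is $C^1$ on $(0,\infty)^2$ and real analytic off the diagonal, and $R(x,x)=cx^{2H}$. By Lemma \ref{nine}, \eqref{info} holds for each of them up to constants.

We choose the times in pairs. Suppose that $t_1,\dots,t_{2k-2}<(2k-1)^\alpha$ have been chosen. Let $\bt_0$ and $\bV_0$ be their vector and working covariance matrix, and put $\mathbf r(x)=(R(x,t_j))_{j\le2k-2}$. Define
\[
v(x)=x-\mathbf r(x)'\bV_0^{-1}\bt_0,\qquad
S(x,y)=R(x,y)-\mathbf r(x)'\bV_0^{-1}\mathbf r(y).
\]
For $k=1$ this means $v(x)=x$ and $S=R$.

To the right of the chosen times, $Z(x)=v(x)/\sqrt{S(x,x)}$ is real analytic. It tends to infinity, because $v(x)=x+O(x^H)$ and $0<S(x,x)\le Cx^{2H}$. So it is not constant, and we can choose $u\in((2k-1)^\alpha,(2k)^\alpha)$ with $Z'(u)\ne0$. Put $t_{2k-1}=u$. After this point is added, the residual $v$ becomes
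\[
\tilde v(x)=v(x)-v(u)\frac{S(x,u)}{S(u,u)} .
\]
Since $S$ is symmetric and $C^1$, we have $\tilde v(u)=0$ and $\tilde v'(u)=\sqrt{S(u,u)}\,Z'(u)\ne0$.

Now put $t_{2k}=u+\epsilon$. In the rest of this step, constants may depend on the times already chosen, but not on the small number $\epsilon>0$. Let $(a_j)=\bV^{-1}\bt$ for the resulting $2k$ times. By block inversion, $a_{2k}$ equals $\tilde v(u+\epsilon)$ divided by the working conditional variance at $u+\epsilon$ given the earlier values. That variance is at most the variance of the last increment, which is $O(\epsilon^{2H})$. Hence
\[
|a_{2k}|\ge c\,\epsilon^{1-2H}.
\]

Put $a=\sum_ja_j(\delta_{t_j}-\delta_0)$. Take $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=1$, and apply \eqref{dual} to $\varphi((\cdot-t_{2k})/\epsilon)$. This gives $|a_{2k}|\le C\epsilon^{-\gamma}\|\hat a\|_\gamma$. By \eqref{info}, $\bt'\bV^{-1}\bt$ stays bounded as $\epsilon\downarrow0$. Therefore
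\[
\operatorname{Var}(\hat\mu_{2k})\ge c\,\sigma^2\epsilon^{2(\gamma+1-2H)}\longrightarrow\infty\qquad\text{as }\epsilon\downarrow0 .
\]
Choose $\epsilon$ so that $t_{2k}<(2k)^\alpha$ and this variance exceeds $\sigma^2k^6$.

The resulting sequence satisfies $(n-1)^\alpha<t_n<(n+1)^\alpha$. Since $\hat\mu_{2k}$ is normal, $\mathbb P(|\hat\mu_{2k}|\le\sigma k)\le k^{-2}$. The Borel--Cantelli lemma completes the proof. \qed

\medskip\noindent{\bf Proof of Theorem \ref{T2}.3.}
The counterexample was constructed above for all three kernels. For the upper bound, take $G=B^\gamma$, $t_n=1$ and $E=\{0,\pm t_1,\dots,\pm t_n\}$. Put $g(x)=x\chi_0(x)$ for $R^o_H$ and $g(x)=|x|\chi_0(x)$ for $R_H^e$. Let $f=|\xi|^{2s}\hat g$.

Since $\gamma>\max(0,2H-1)=H-\tau$, we can choose $\gamma'\le\gamma$ with $|\gamma'-H|<\tau$. The bound $|\hat g(\xi)|\le C(1+|\xi|)^{-2}$ shows that $f\in L_H\cap L_{\gamma'}$. Let $\hat a=P_Ef$. By \eqref{proj}, $\|\hat a\|_{\gamma'}\le C$. This controls the frequencies $|\xi|\ge1$ in $\|\hat a\|_\gamma$, and the others are treated as in part (1). Thus $\|\hat a\|_\gamma\le C$.

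By symmetry, in the two cases,
\[
a=\sum_ja_j(\delta_{t_j}-\delta_{-t_j})\qquad\text{and}\qquad a=\sum_ja_j(\delta_{t_j}+\delta_{-t_j}-2\delta_0).
\]
The equations $U\hat a(t_i)=t_i$ say that $(a_j)=c\,\bV^{-1}\bt$. Moreover, $\|\hat a\|_\gamma^2$ is a constant multiple of $\sum a_ia_jR^o_\gamma(t_i,t_j)$ or of $\sum a_ia_jR^e_\gamma(t_i,t_j)$, respectively. Lemma \ref{nine} now gives $\sum a_ia_jR_\gamma(t_i,t_j)\le C$. As $\bt'\bV^{-1}\bt\ge1/\bV_{nn}\ge c$, we obtain \eqref{main}. The other assertions follow as in part (1). \qed

\end{document}
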